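# A RANDOMIZED FIXED-PARAMETER 2-APPROXIMATION FOR THE INVERSE MATROID INTERSECTION PROBLEM UNDER THE HAMMING DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two matroids and a utility vector, the inverse matroid intersection problem under the sum-type Hamming distance is to change as few utilities as possible, within given bounds, so that a given common independent set becomes optimal. Suppose that $k$ changes suffice. We give a randomized algorithm that finds a solution with at most $2k$ changes in time $g(k)$ times a fixed polynomial in the input size. For every $\varepsilon>0$, finding one with at most $(2-\varepsilon)k$ changes is W[1]-hard, even for bipartite matchings. For the weighted distance we obtain the factor $2+\varepsilon$, with the number of changes still as the parameter. The same upper and lower bounds hold for deleting arcs to destroy all negative cycles of a network. The algorithm also gives a fixed-parameter 2-approximation for length-bounded cuts and a fixed-parameter approximation scheme for the $k$ most vital arcs of a shortest path.

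*Mathematics Subject Classification:* 90C27, 90C35, 68Q27, 68W25.

*Key words:* inverse problems, matroid intersection, Hamming distance, negative cycles, parameterized approximation.

## 1 Introduction

Bipartite matchings and branchings are not the independent sets of one matroid, but they are the common independent sets of two. Let $M_1=(S,\mathcal J_1)$ and $M_2=(S,\mathcal J_2)$ be matroids given by independence oracles, and let $\mathbf c$ be a rational utility vector on $S$. The matroid intersection problem is

$$\max_{X\in\mathcal J_1\cap\mathcal J_2}\mathbf c(X).$$

In the *inverse matroid intersection* (IMI) problem we are also given $B\in\mathcal J_1\cap\mathcal J_2$, bounds $l_i,u_i\in[0,\infty]$ and penalties $w_i\ge0$. The task is to find a vector $\mathbf d$ such that:

- (I) $\mathbf d(X)\le\mathbf d(B)$ for all $X\in\mathcal J_1\cap\mathcal J_2$;
- (II) $-l_i\le d_i-c_i\le u_i$ for all $i\in S$;
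- (III) the total penalty of the elements with $d_i\ne c_i$ is minimum.

A vector satisfying (I) and (II) is called feasible. All finite data are rational.

For one matroid, Aman, Hassanpour and Tayyebi [2] solved this problem as a node cover problem on a bipartite network. There, every obstruction to optimality is an exchange of two elements. For two matroids an obstruction can be an arbitrarily long cycle of exchanges, and the problem is NP-hard.

The Hamming distance is most natural when only a few utilities are wrong. If $k$ of them are, trying all $k$-subsets takes $|S|^{O(k)}$ trials. We ask how close one can get in *fixed-parameter time*, that is, in time $g(k)N^{O(1)}$, where $N$ is the input size and $g$ is computable. The answer is a factor of two.

- If some feasible vector has at most $k$ changes, a randomized fixed-parameter algorithm finds one with at most $2k$ changes. If the former has penalty at most $W$, the latter can be given penalty at most $(2+\varepsilon)W$, with $g$ depending also on $\varepsilon$ (Theorem 3). There is no restriction on the matroids or on the size of the numbers.
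- For every $\varepsilon>0$, distinguishing at most $k$ changes from more than $(2-\varepsilon)k$ changes is W[1]-hard (Theorem 4). So the factor 2 cannot be lowered unless all problems in W[1] have randomized fixed-parameter algorithms.

The algorithm replaces each change of an unknown solution by two changes that enclose it. It orders the candidates for a change in a list and computes a leftmost and a rightmost approximate solution. Neither need be feasible. Together, however, they leave so much slack around the true change that it is no longer needed.

Section 2 reviews earlier work. Section 3 converts the IMI problem into a negative cycle problem. Section 4 constructs the two approximate solutions, and Section 5 combines them. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Literature review

Cai and Li [7] solved the IMI problem under the $l_1$ norm in polynomial time. For recent work on inverse matroid problems under norms, see [5]. Under the sum-type Hamming distance, the inverse spanning tree problem [12] and the inverse matroid problem [2] are polynomial. The inverse perfect matching problem is NP-hard [17], and the inverse minimum cost flow problem is APX-hard [13].

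Deleting arcs to destroy all negative cycles is the same as deleting inequalities from an infeasible system of difference constraints. When all lengths are $-1$ this is the feedback arc set problem, which is fixed-parameter tractable [8]. In polynomial time, that special case has no constant-factor approximation under the Unique Games Conjecture [22]. A recent preprint [19] proves this assuming only P $\ne$ NP. For general lengths, Bérczi, Göke, Mendoza-Cadena and Mnich [4] showed W[1]-hardness in the number of deleted arcs, and gave exact algorithms under additional parameters such as treedepth. Their paper is the closest to ours. The problem also appears in temporal reasoning [9, 10]. We know of no earlier fixed-parameter approximation in the number of deleted arcs alone.

Another special case is the length-bounded cut problem. It is W[1]-hard in the size of the cut [11] and has a polynomial $O(n^{2/3})$-approximation for unit lengths [3]. Lee [15] showed that, under the Unique Games Conjecture, no constant factor is possible in polynomial time, either for the size of the cut or for the distance achieved. A fixed-parameter 2-approximation is known for a different W[1]-hard cycle problem, directed odd cycle transversal [18].

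Our main tool is the directed flow-augmentation theorem of Kim, Kratsch, Pilipczuk and Wahlström [14]. The way we make two orders agree in Lemma 3 also comes from their work. We further use color coding [1] and iterative compression [20]. Refining a time-expanded network only where needed is similar in spirit to the method of Boland et al. [6]. The lower bound starts from Lin's theorem on cliques [16].

## 3 Inverse problem as a negative cycle problem

A *network* is a digraph $G$ with rational lengths $\ell$ in which every arc is *hard* or *soft*. Soft arcs have penalties. A *potential* is a real function $z$ on the nodes. It *satisfies* the arc $e=(x,y)$ if $z(y)-z(x)\le\ell_e$. Some potential satisfies all arcs if and only if there is no negative cycle, and shortest path distances then provide one.

A *solution* of $G$ is a set $F$ of soft arcs such that $G-F$ has no negative cycle. The *negative cycle problem* is to find a solution of minimum penalty.

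**Theorem 1.** *The IMI problem and the negative cycle problem reduce to each other in polynomial time. In both reductions, feasible vectors and solutions can be converted into each other without increasing the penalty or the number of changes or arcs. The reduction to the IMI problem uses only bipartite matchings.*

*Proof.* An independent set $B$ has maximum weight in one matroid, for weights $\mathbf a$, if and only if

$$\begin{aligned}
&a_i\ge0 &&\text{for } i\in B,\\
&a_j\le0 &&\text{for } j\notin B \text{ with } B+j \text{ independent},\\
&a_j\le a_i &&\text{for } i\in B,\ j\notin B \text{ with } B-i+j \text{ independent}.
\end{aligned}\tag{1}$$

The polytope of common independent sets is the intersection of the two matroid polytopes. Its normal cone at $B$ is therefore the sum of their normal cones. Hence (I) holds if and only if $\mathbf d=\mathbf a^1+\mathbf a^2$, where $\mathbf a^r$ satisfies (1) in $M_r$. See [21] for these facts.

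Introduce nodes $o$ and $x_i,y_i$ for $i\in S$, and put $a^1_i=z(x_i)-z(o)$ and $a^2_i=z(o)-z(y_i)$. Then $d_i=z(x_i)-z(y_i)$. The conditions (1) and (II) become difference constraints, which we represent by hard arcs. We represent $d_i\le c_i$ and $d_i\ge c_i$ by two soft arcs of penalty $w_i$. A potential violates exactly one of them if $d_i\ne c_i$, and neither otherwise. This gives the first reduction.

Conversely, take a network, without loops after subdivision, and let $Q=2\sum_e|\ell_e|$. Form a bipartite graph with two nodes $e',e''$ for every arc $e$. The matching $B$ consists of the edges $e'e''$, with utility $Q+\ell_e$. Add an edge $e'f''$ of utility $Q$ whenever the head of $e$ is the tail of $f$. For soft $e$, the utility of $e'e''$ may be increased by at most $Q$, at the penalty of $e$. All other bounds are zero.

A negative cycle of unchanged arcs yields a perfect matching better than $B$. So the changes of a feasible vector form a solution.

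Now let $F$ be a solution, and let $z$ satisfy $G-F$ with values in $[-Q/2,0]$. Increase the utility of $e'e''$ by $Q$ for each $e\in F$. Give $e''$ the dual value $Q/2-z(\text{tail of }e)$, and give $e'$ the value that makes $e'e''$ tight. The latter is at least $Q/2+z(\text{head of }e)$. These values are nonnegative and cover every edge, so $B$ is a matching of maximum utility. $\square$

## 4 Approximate length-bounded cuts

In this section all lengths are nonnegative, $s$ and $t$ are two nodes, and every soft arc has one of $\chi$ *colors*. The colors will later represent penalties. We are given integers $k\ge1$ and

$$1\le T_0<T_1<\dots<T_k=D.$$

We fix a set $F$ of at most $k$ soft arcs, unknown to the algorithm, such that every $s$–$t$ path in $G-F$ is longer than $D$. To *guess* is to choose at random among a number of possibilities bounded in terms of $k,D,\chi$.

Replace each soft arc $e=(x,y)$ by a path $x,p_e,q_e,y$ through two new nodes, with lengths $\ell_e,0,0$. Only the middle arc is soft, and it keeps the name $e$.

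We read lengths as travel times. A *timed walk* from $(x,\theta)$ to $(y,\theta')$ is at $x$ at time $\theta$ and at $y$ at time $\theta'$, and it may wait at nodes. Replacing closed subwalks by waiting makes it a simple path without changing the times at which its remaining arcs are used.

A *timetable* gives every soft arc $e$ a set $\Lambda_e\supseteq\mathbb Z$ of times that is invariant under integer shifts. Its *size* is $\max_e|\Lambda_e\cap[0,1)|$. A *journey* is a timed walk that uses each soft arc $e$ only at times in $\Lambda_e$. The algorithm starts with $\Lambda_e=\mathbb Z$ and adds times while keeping the size bounded.

A *blockade* is a set $X\subseteq F$ together with an interval $[a_e,b_e)$ for each $e\in X$, where $0\le a_e\le b_e\le D+1$ are integers. A journey *respects* it if no $e\in X$ is used at a time in $[a_e,b_e)$. The blockade is *effective* if no journey from $(s,0)$ to $(t,T_{|X|})$ respects it.

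There are at most $R=(D+3)^{2k}$ blockades. The set $F$ with the full intervals $[0,D+1)$ is effective for every timetable. An ineffective blockade stays ineffective when times are added.

For the current timetable, choose an effective blockade with $|X|$ minimum and, subject to this, with minimum total length of its intervals. We call it *critical* and write

$$X=\{e_1,\dots,e_j\},\qquad T=T_j,\qquad \alpha_h=a_{e_h}+1,\qquad \beta_h=b_{e_h}-1 .$$

A soft arc $f$ is *$h$-early* if some journey from $(s,0)$ to $(p_f,\alpha_h)$ respects the critical blockade. It is *$h$-late* if some journey from $(q_f,\beta_h)$ to $(t,T)$ does.

**Lemma 1.** *For $h=1,\dots,j$:*

- *(a) $\beta_h-\alpha_h\ge T_j-T_{j-1}-1\ge0$;*
- *(b) $e_h$ is both $h$-early and $h$-late, and in particular $\beta_h\le T$;*
- *(c) no arc outside $X$ is both $h$-early and $h$-late.*

*Proof.* Let $e=e_h$. The set $X-e$ with full intervals is not effective. So some simple journey from $(s,0)$ to $(t,T_{j-1})$ avoids $X-e$. Both this journey and its delay by $T_j-T_{j-1}$ arrive by time $T$. Hence both use $e$ during $[a_e,b_e)$. Thus $b_e-a_e\ge T_j-T_{j-1}+1$, which is (a).

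If the interval of $e$ is shortened to $[a_e+1,b_e)$, some simple journey from $(s,0)$ to $(t,T)$ respects the result. It must use $e$ during $[a_e,a_e+1)$, and its part before $e$ shows that $e$ is $h$-early. Shortening the interval to $[a_e,b_e-1)$ shows in the same way that $e$ is $h$-late.

For (c), such an arc could be crossed at the integer time $\alpha_h\le\beta_h$. This would give a journey from $(s,0)$ to $(t,T)$ respecting the blockade. $\square$

Let $H$ be a digraph with capacities $1$ and $\infty$, a source $\sigma$ and a sink $\tau$. For a set $Z$ of unit arcs, let $U$ be the set of nodes reachable from $\sigma$ in $H-Z$. The set $Z$ is a *star cut* if $\tau\notin U$ and every arc of $Z$ leaves $U$. Its *core* consists of the arcs of $Z$ whose head reaches $\tau$ in $H-Z$. The next lemma is the flow-augmentation theorem in its form for star cuts with a witnessing flow.

**Lemma 2.** [14] *Given $H,\sigma,\tau$ and an integer $\kappa$, a randomized polynomial-time algorithm returns a set $A$ of new arcs of infinite capacity and a maximum $\sigma$–$\tau$ flow in $H+A$, as a family of paths. For every star cut $Z$ with $|Z|\le\kappa$, the following hold with probability $2^{-O(\kappa^4\log\kappa)}$:*

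- *the set reachable from $\sigma$ in $(H+A)-Z$ is still $U$;*
- *each flow path contains exactly one arc of $Z$, and each arc of the core lies on a flow path.*

**Lemma 3.** *Suppose that the timetable has size at most $\lambda$, and that $j$, all $\alpha_h,\beta_h$ and the colors of all $e_h$ are known. With probability bounded below by a positive function of $k,D,\lambda$, we can construct disjoint ordered lists $L_1,\dots,L_j$ of soft arcs such that:*

- *$L_h$ contains $e_h$, and all its arcs have the color of $e_h$;*
- *the arcs before $e_h$ in $L_h$ are $h$-early, and those after it are $h$-late.*

*Proof.* For $j=0$ there is nothing to do. Otherwise give every soft arc a random label in $\{1,\dots,j\}$. With probability $j^{-j}$, each $e_h$ receives the label $h$. Fix $h$, and call the arcs with label $h$ and the color of $e_h$ *candidates*.

Build a digraph $H$. Its nodes are $\sigma=(s,0)$, $\tau=(t,T)$, and $(p_f,\theta),(q_f,\theta)$ for all soft $f$ and $\theta\in\Lambda_f\cap[0,D]$. It has three kinds of arcs:

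- an arc of infinite capacity from $(x,\theta)$ to $(y,\theta')$ whenever some path of hard arcs from $x$ to $y$, possibly empty, has length at most $\theta'-\theta$;
- a unit arc from each $(p_f,\theta)$ to $(q_f,\theta)$;
- a unit arc $\hat f$ from $(p_f,\alpha_h)$ to $(q_f,\beta_h)$ for each candidate $f$.

Let $Z_0$ consist of $\hat e_h$ and the arcs of the second kind forbidden by the blockade. Then $|Z_0|\le\kappa:=k(D+1)\lambda+1$. A candidate $f\ne e_h$ is not in $X$, so $\hat f$ can be replaced by crossing $f$ at time $\alpha_h$ and waiting. Hence reachability in $H-Z_0$ is exactly reachability by journeys that respect the blockade.

Let $U$ be the set reachable from $\sigma$ in $H-Z_0$. The arcs leaving $U$ form a star cut $Z\subseteq Z_0$. By Lemma 1(b), $\hat e_h$ is in its core. Apply Lemma 2 and guess the flow path through $\hat e_h$, which is one of at most $\kappa$ paths. All its nodes before $\hat e_h$ lie in $U$. This path therefore orders some candidates, including $e_h$, so that those before $e_h$ are $h$-early.

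Apply the same argument to the reverse of $H$, with source $\tau$, and read the resulting path backwards. This gives a second order, in which the candidates after $e_h$ are $h$-late.

Keep the candidates that occur in both orders. Among them, discard $f$ if some $f'$ precedes $f$ in the first order and follows it in the second. By Lemma 1(c), $e_h$ is not discarded. The two orders agree on what remains, and this is $L_h$. $\square$

Assume from now on that the lists are as in Lemma 3. A *ride* is a timed walk, not bound by the timetable, that uses no arc of $L_h$ at a time in $[\alpha_h-2,\beta_h+1)$, for $h=1,\dots,j$. Rides can be found without knowing $X$. Since waiting is allowed, Dijkstra's algorithm computes their earliest arrival times.

A *selection* chooses one arc from each list. For a given selection:

- its *sources* are $(s,0)$ and all $(q_f,\alpha_h)$ with $f$ strictly before the chosen arc of $L_h$;
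- its *targets* are $(t,T-1)$ and all $(p_f,\beta_h-1)$ with $f$ strictly after the chosen arc of $L_h$.

The selection is *closed* if no ride leads from one of its sources to one of its targets. The set $X$ is itself a selection. The next two lemmas treat the cases in which it is not closed and closed.

**Lemma 4.** *If $X$ is not closed, then with probability at least $(k+1)^{-2}$ we can make the critical blockade ineffective while increasing the size of the timetable by at most $8D$.*

*Proof.* Divide all possible sources into $j+1$ ordered groups, one for each list and one consisting of $(s,0)$. Do the same for the targets. Guess two groups between which some ride leads from a source of $X$ to a target of $X$. The sources of $X$ form an initial segment of the first group, and its targets form a final segment of the second.

For each member of the first group, find a simple ride to the last member of the second group that it can reach, if there is one. Keep this ride only if it ends at a later member than the rides of all earlier members do. We obtain rides $P_1,\dots,P_n$ whose starting points and end points both advance strictly in their groups. At least one of them leads from a source of $X$ to a target of $X$.

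We cannot add the times of all these rides, since many may use the same arc. Say that two rides *meet* if they use a common soft arc at times with the same integer part. Call an index interval $[i,i']$ *linked* if $i=i'$ or $P_i$ meets $P_{i'}$. From the inclusionwise maximal linked intervals, choose an inclusionwise minimal family $\mathcal C$ covering $\{1,\dots,n\}$. Every index lies in at most two members of $\mathcal C$. Call $P_i$ *retained* if $i$ is an end of a member of $\mathcal C$. Add to the timetable the times at which retained rides use soft arcs, together with their integer shifts.

To bound the size, fix a soft arc and an integer part, and consider the retained rides that use this arc at such a time. The first and last of them meet or coincide, so all their indices lie in one maximal linked interval $J$. No member of $\mathcal C$ is a proper subset of $J$. Hence every member that intersects $J$ contains an end of $J$, and there are at most four such members. This leaves at most eight rides. There are at most $D$ integer parts, so the size grows by at most $8D$.

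Now take $[i,i']\in\mathcal C$ containing the index of a ride from a source of $X$ to a target of $X$. Then $P_i$ starts at a source of $X$, and $P_{i'}$ ends at a target of $X$. If $i=i'$, follow $P_i$. Otherwise follow $P_i$ to the tail of the arc where the two rides meet, wait, and continue along $P_{i'}$ delayed by one unit.

The result is a journey of the new timetable. A ride avoids $e\in X$ during $[a_e-1,b_e)$, so this journey respects the blockade, even on its delayed part. It starts at $(s,0)$ or at $(q_f,\alpha_h)$ for an $h$-early $f\notin X$. After waiting if necessary, it ends at $(t,T)$ or at $(p_{f'},\beta_{h'})$ for an $h'$-late $f'\notin X$. The arcs $f$ and $f'$ can be crossed at the integer times $\alpha_h$ and $\beta_{h'}$. So the journey extends to one from $(s,0)$ to $(t,T)$ that respects the blockade. $\square$

**Lemma 5.** *If $X$ is closed, we can compute selections $X^-$ and $X^+$ for which there are potentials $z^-$ and $z^+$ with the following properties, stated in the network before subdivision:*

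- *(a) $z^\pm$ satisfies all arcs outside $X^\pm$, $z^\pm(s)=0$ and $z^\pm(t)\ge T_j-5k$;*
- *(b) every $e=(x,y)\in X\setminus(X^-\cup X^+)$ has*

$$z^-(x)+\ell_e-z^+(y)\ge T_j-T_{j-1}-6k .$$

*Proof.* Start with the first arc of each list. While a ride leads from a current source to a current target $(p_f,\beta_h-1)$, move the choice in $L_h$ forward to $f$. No choice ever passes that of $X$. Indeed, by induction every current source is a source of $X$, so the ride cannot end at a target of $X$. For the same reason no such ride ends at $(t,T-1)$. We reach a closed selection $X^-$ that is at or before $X$ in every list.

Symmetrically, start with the last arcs. While a ride leads from a current source $(q_f,\alpha_h)$ to a current target, move the choice in $L_h$ back to $f$. This gives a closed selection $X^+$ that is at or after $X$ in every list.

For any closed selection, let $\zeta(x)$ be the minimum of $T-1$ and the earliest arrival time at $x$ of a ride from one of its sources. Then $\zeta(s)=0$ and $\zeta(t)=T-1$. Moreover, $\zeta$ satisfies every arc that is in no list. Let $f\in L_h$ be an arc that is not chosen.

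- If $f$ precedes the chosen arc, then $\zeta(q_f)\le\alpha_h$. Also $\zeta(q_f)\le\zeta(p_f)$ whenever $\zeta(p_f)<\alpha_h-2$.
- If $f$ follows the chosen arc, then $\zeta(p_f)\ge\beta_h-1$, by closedness and $\beta_h\le T$. Also $\zeta(q_f)\le\max\{\zeta(p_f),\beta_h+1\}$.

Let $\psi(\theta)$ be the measure of

$$[0,\theta]\setminus\bigcup_h\big([\alpha_h-2,\alpha_h]\cup[\beta_h-1,\beta_h+1]\big).$$

The function $\psi$ is nondecreasing, 1-Lipschitz and constant on each removed interval. Also $\theta-4k\le\psi(\theta)\le\theta$ for $\theta\ge0$. Therefore $z=\psi\circ\zeta$ satisfies every arc that is not chosen, and $z(t)\ge T-1-4k$. This proves (a).

In (b), the arc $e=e_h$ follows the choice of $X^-$ and precedes that of $X^+$. Hence, by Lemma 1(a),

$$z^-(x)+\ell_e-z^+(y)\ge z^-(p_e)-z^+(q_e)\ge(\beta_h-1-4k)-\alpha_h\ge T_j-T_{j-1}-6k.\qquad\square$$

**Algorithm 1.**

**Input:** A network with nonnegative lengths and colored soft arcs, nodes $s,t$, and integers $T_0,\dots,T_k$.

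**Step 1:** Subdivide the soft arcs and set all $\Lambda_e=\mathbb Z$.

**Step 2:** Guess $j$, the numbers $\alpha_h,\beta_h$ and the colors. Construct the lists by Lemma 3.

**Step 3:** Guess whether $X$ is closed. If the guess is that it is, go to Step 4. Otherwise enlarge the timetable by Lemma 4 and return to Step 2.

**Step 4:** Compute $X^-$ and $X^+$ by Lemma 5.

**Output:** $X^-$ and $X^+$. The algorithm gives up if a step cannot be carried out, or after $R$ rounds.

**Theorem 2.** *There is a computable function $g$ such that Algorithm 1 runs in time $g(k,D,\chi)N^{O(1)}$ and the following holds with probability at least $1/g(k,D,\chi)$. There is a set $X\subseteq F$, of some size $j$, such that $X^-$ and $X^+$ each have as many arcs of every color as $X$, and (a) and (b) of Lemma 5 hold.*

*Proof.* The size of the timetable never exceeds $1+8DR$. So each round takes the stated time, and all its random choices succeed with probability bounded below in terms of $k,D,\chi$. A successful round that does not end in Step 4 makes a new blockade ineffective. There are at most $R$ blockades, and one of them is always effective. Hence Step 4 is reached within $R$ successful rounds. $\square$

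## 5 Inverse problem with at most $2k$ changes

We return to networks with arbitrary lengths. The next lemma exchanges a nonempty part of an unknown solution for known arcs, at most twice as many.

**Lemma 6.** *Suppose that $G$ has a negative cycle and an unknown solution $F$ with $|F|\le k$. Suppose that a solution $Y$ with $|Y|\le K:=2k+1$ is given. In fixed-parameter time, and with probability bounded below by a positive function of $k$ and $\chi$, we can find a set $X'$ of soft arcs with the following property. For some nonempty $X\subseteq F$, the set $(F\setminus X)\cup X'$ is a solution, and $X'$ has at most twice as many arcs of each color as $X$.*

*Proof.* If $F$ and $Y$ have a common arc, guess it and let $X=X'$ consist of that arc. Assume now that they are disjoint. Define

$$\Delta_k=0,\qquad \gamma_j=\Delta_j+7k,\qquad \Delta_{j-1}=(K+2)\gamma_j,$$

and put $M=\gamma_0+1$, $D=KM$ and $T_j=D-\Delta_j$.

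By linear programming, find a potential $\pi$ that satisfies all arcs outside $Y$ and minimizes the largest violation $\pi(y)-\pi(x)-\ell_e$ over the arcs $e=(x,y)\in Y$. This minimum is positive. Replace each length $\ell_e$ by $\ell_e+\pi(x)-\pi(y)$, and scale so that the minimum equals $M$. The negative cycles do not change. Lengths are now nonnegative outside $Y$ and at least $-M$ on $Y$.

Every simple path thus has length at least $-D$. So some potential $z^*$ with values in $[0,D]$ satisfies $G-F$. Call the ends of the arcs of $Y$ *terminals*, and guess $\rho(x)=\lfloor z^*(x)\rfloor$ for each terminal $x$.

Obtain $G'$ from $G-Y$ by adding two nodes $s,t$. For each terminal $x$, add a hard arc $(s,x)$ of length $\rho(x)+1$ and a hard arc $(x,t)$ of length $D-\rho(x)$. An $s$–$t$ path of $G'-F$ with first and last inner nodes $x$ and $y$ has length at least

$$\rho(x)+1+z^*(y)-z^*(x)+D-\rho(y)>D.$$

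Hence Theorem 2 applies to $G'$. Let it give $X,X^\pm,z^\pm$ and $j=|X|$, and put $X'=X^-\cup X^+$.

The new hard arcs and Lemma 5(a) give, for each terminal $x$,

$$-\Delta_j-5k-1\le z^\pm(x)-z^*(x)\le1 .$$

This range has length at most $\gamma_j$, and $z^*$ satisfies $Y$. Consequently:

- each of $z^\pm$ violates each arc of $Y$ by at most $\gamma_j$;
- $|z^-(x)-z^+(x)|\le\gamma_j$ at every terminal $x$.

If $j=0$, then $z^-$ satisfies all arcs outside $Y$ and violates those of $Y$ by less than $M$. This contradicts the choice of $\pi$. So $X\ne\emptyset$.

Suppose that a simple negative cycle $C$ of $G$ avoids $(F\setminus X)\cup X'$. Since $F$ is a solution, $C$ contains an arc $e=(x,y)\in X\setminus X'$. Since $Y$ is a solution, $C$ contains a terminal $v$. Estimate the part of $C$ from $v$ to $x$ with $z^-$, and the part from $y$ to $v$ with $z^+$. At most $K$ arcs of these two parts lie in $Y$. With Lemma 5(b) we obtain

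$$\begin{aligned}
\ell(C)&\ge\big(z^-(x)-z^-(v)\big)+\ell_e+\big(z^+(v)-z^+(y)\big)-K\gamma_j\\
&\ge(\Delta_{j-1}-\Delta_j-6k)-(K+1)\gamma_j\\
&\ge\Delta_{j-1}-(K+2)\gamma_j=0 .
\end{aligned}$$

This is a contradiction. $\square$

To *compress* a solution $Y$, apply Lemma 6, delete $X'$ from the network and from $Y$, and repeat while a negative cycle remains, at most $k$ times. After a successful step, the rest of $F$ is a solution of the remaining network and is smaller than before. So if all steps succeed, the deleted arcs form a solution with at most twice as many arcs of each color as $F$.

**Algorithm 2.**

**Input:** A network with $m$ soft arcs, an integer $k\ge1$, a budget $W>0$ and $\varepsilon>0$.

**Step 1:** Make every soft arc of penalty greater than $W$ hard. If the hard arcs contain a negative cycle, stop with failure.

**Step 2:** Start with the hard arcs and $Y=\emptyset$, and insert the soft arcs one at a time. Add each new arc to $Y$. Then compress $Y$, using a single color, to a solution of the current network with at most $2k$ arcs.

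**Step 3:** Give a soft arc of penalty $w$ the color $\lceil2kw/(\varepsilon W)\rceil$. Compress $Y$ to a solution with at most $2k$ arcs and penalty at most $(2+\varepsilon)W$.

**Output:** The solution of Step 3.

**Theorem 3.** *Suppose that an instance of the negative cycle problem has a solution with at most $k$ arcs and penalty at most $W$. Then, with probability at least $1/2$, Algorithm 2 finds a solution with at most $2k$ arcs and penalty at most $(2+\varepsilon)W$ in time $g(k,\varepsilon)N^{O(1)}$, for a computable function $g$. The same holds for the IMI problem, with changes in place of arcs. In particular, both problems have a randomized fixed-parameter 2-approximation for unit penalties.*

*Proof.* Let $F$ be the assumed solution. Its restriction is a solution of every network in Step 2, and each compression starts from a solution with at most $2k+1$ arcs. In Step 3 there are $O(1+k/\varepsilon)$ colors, and penalties of the same color differ by less than $\varepsilon W/(2k)$. A successful compression therefore has penalty at most $2(W+\varepsilon W/2)$.

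The result of a compression can be checked in polynomial time. We repeat each of the at most $m+1$ compressions until it succeeds, but stop with failure after enough trials to make its failure probability at most $1/(2m+2)$. A function of $k$ and $\varepsilon$ times $\log(2m+2)$ trials suffice. Theorem 1 transfers the result to the IMI problem. $\square$

**Corollary 1.** *The guarantee of Theorem 3 holds for each of the following problems:*

- *(a) the inverse problem for common bases of two matroids, including arborescences and perfect matchings in bipartite graphs;*
- *(b) the inverse minimum cost flow problem under the sum-type Hamming distance, with bounded changes of the arc costs;*
- *(c) the length-bounded cut problem, in which edges of a directed or undirected graph with nonnegative lengths are deleted so that the $s$–$t$ distance becomes at least $L$.*

*Proof.* For (a), omit the first two conditions of (1) in the proof of Theorem 1.

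For (b), a flow is optimal for costs $\mathbf d$ if and only if some potential has $z(y)-z(x)\le d_e$ on all unsaturated arcs $e=(x,y)$, and $z(y)-z(x)\ge d_e$ on all arcs carrying flow. Write these inequalities with $c_e$ as soft arcs, and with $c_e+u_e$ and $c_e-l_e$, respectively, as hard arcs. A potential violates at most one soft arc for each $e$. If it satisfies the hard arcs, that violation is repaired by an allowed change of $c_e$.

For (c), add a hard arc $(t,s)$ of length $-L$. Represent an undirected edge $xy$ by a soft arc $(p,q)$ of length zero, hard arcs $(x,p),(y,p)$ with the length of the edge, and hard arcs $(q,x),(q,y)$ of length zero. $\square$

If the distance may be relaxed, no extra arcs are needed.

**Corollary 2.** *Consider a directed or undirected graph with nonnegative lengths, and let $L>0$ and $0<\varepsilon<1$. Suppose that deleting at most $k$ edges can make the $s$–$t$ distance greater than $L$. Then a randomized algorithm with running time $g(k,\varepsilon)N^{O(1)}$ finds, with probability at least $1/2$, at most $k$ edges whose deletion makes the distance at least $(1-\varepsilon)L$.*

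*Proof.* Scale the lengths so that $L=D=\lceil6k/\varepsilon\rceil$, and put $T_j=D-k+j$. After a successful run of Algorithm 1, the set $X^-$ has at most $k$ arcs. By Lemma 5(a), its deletion leaves distance at least $D-6k$. Repeat the algorithm and keep the best output. $\square$

## 6 Inverse problem with fewer than $2k$ changes

The lower bound mirrors the algorithm. We construct $k$ paths of soft arcs, each of which must be cut. A single cut in a path commits it to a node of a given graph, and only a second cut can release the commitment.

**Lemma 7.** [16] *For every fixed $\varepsilon\in(0,1)$, it is W[1]-hard, with parameter $k$, to distinguish graphs with a clique of size $k$ from graphs whose cliques all have size less than $\varepsilon k$.*

**Theorem 4.** *For every fixed $\varepsilon\in(0,1)$, it is W[1]-hard, with parameter $k$, to distinguish networks that have a solution with at most $k$ arcs from networks that have none with at most $(2-\varepsilon)k$ arcs. The same holds for the number of changes in the IMI problem, even for bipartite matchings with polynomially bounded integer utilities and bounds.*

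*Proof.* Take a graph on $\{1,\dots,n\}$. A *choice* is a pair $(h,i)$ with $1\le h\le k$ and $1\le i\le n$. A *conflict* is a pair of choices $((h,i),(h',i'))$ with $h<h'$ in which $i$ and $i'$ are equal or nonadjacent.

The network has a root $o$, a node for each conflict, and nodes $v_{h,0},\dots,v_{h,n}$ for each $h$. For a choice $(h,i)$ and a node $x$ that is the root or a conflict, define

$$[\mathrm{lo},\mathrm{hi}](x,h,i)=\begin{cases}
[0,0]&\text{if $x=o$, or $(h,i)$ is the first member of $x$,}\\
[1,1]&\text{if $(h,i)$ is the second member of $x$,}\\
[0,1]&\text{otherwise.}
\end{cases}$$

The soft arcs express $z(v_{h,i})\le z(v_{h,i-1})$, one for each choice. The hard arcs express, for all $h,i,x$,

$$z(v_{h,n})\ge z(v_{h,0})+n,\tag{2}$$

$$z(v_{h,i})-n-i+\mathrm{lo}(x,h,i)\ \le\ z(x)\ \le\ z(v_{h,i-1})-i+\mathrm{hi}(x,h,i).\tag{3}$$

Suppose that $i_1,\dots,i_k$ form a clique, and call the choices $(h,i_h)$ *made*. Put $z(o)=0$. For a conflict $x$, put $z(x)=1$ if its second member is made and $z(x)=0$ otherwise. Put $z(v_{h,r})=i_h$ for $r<i_h$ and $z(v_{h,r})=i_h+n$ for $r\ge i_h$.

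Then (2) holds. For $i=i_h$, condition (3) says $\mathrm{lo}\le z(x)\le\mathrm{hi}$, which is true because no conflict has both members made. For $i\ne i_h$, the left side of (3) is at most $0$ and the right side is at least $1$. So only the $k$ soft arcs of the choices made are violated.

Conversely, let $F$ be a solution and let $z$ satisfy all other arcs. By (2), $F$ contains an arc of each of the $k$ paths. Suppose that it contains exactly one arc of path $h$, namely that of $(h,i)$. Then

$$z(v_{h,i-1})\le z(v_{h,0}),\qquad z(v_{h,i})\ge z(v_{h,n})\ge z(v_{h,0})+n .$$

By (3), $z(x)-z(v_{h,0})+i$ lies in $[\mathrm{lo},\mathrm{hi}](x,h,i)$. For $x=o$ this gives $z(o)=z(v_{h,0})-i$. Hence $z(x)-z(o)\in[\mathrm{lo},\mathrm{hi}](x,h,i)$ for every conflict $x$.

It follows that no two paths that are cut exactly once are cut at conflicting choices. There are at least $2k-|F|$ such paths, so the graph has a clique of that size. If $|F|\le(2-\varepsilon)k$, this size is at least $\varepsilon k$. Lemma 7 gives the first assertion, and the second reduction of Theorem 1 gives the other. $\square$

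## 7 Conclusion

With the number of changes as the parameter, the inverse matroid intersection problem under the unweighted sum-type Hamming distance has a randomized fixed-parameter 2-approximation, and every smaller constant factor is W[1]-hard. The same threshold holds for destroying negative cycles by deleting arcs.

Three questions remain. Our function $g$ is doubly exponential in a polynomial of $k$, and a singly exponential one would be desirable. For general penalties we obtain $2+\varepsilon$ rather than $2$. Finally, the instances of Theorem 4 have $k$ disjoint negative cycles, so they do not show that the factor 2 is optimal for length-bounded cuts.
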